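# Second-order asymptotics and polynomial-time computation for adversarial quantum channel discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial quantum channel discrimination, a tester must identify a channel whose inputs are chosen by an opponent. The Stein exponent is a regularized divergence, and adaptivity does not help the opponent at that order. We analyze the next order, assuming that every output of the null channel and at least one output of the alternative has full rank. The fluctuations are then governed by a single one-copy observable, and we find the exact $\sqrt n$ term against non-adaptive opponents. If this observable has the same variance in all optimal outputs, adaptive opponents give the same term. Otherwise adaptivity gains order $\sqrt n$ at every error level. We bound that gain by a two-piece normal law. The bound is attained under a tangency condition that covers classical channels, and it is not attained in a noncommuting example. Without rank assumptions, we also show that the Stein exponent and the regularized Rains bound can be approximated within $\delta$ in time polynomial in $1/\delta$ and the size of a rational input. The earlier programs have size exponential in the dimension.

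---

Fang, Fawzi and Fawzi [1] asked how well a tester can identify a quantum channel when an opponent supplies its inputs. The opponent collects the environment of each channel use, keeps a quantum memory, and may use both to choose the next input. This models the verification of an untrusted source and extends the classical problem of [2]. They found the Stein exponent and showed that a non-adaptive opponent attains it. Later work treated error exponents for composite hypotheses [3] and games in which the tester also holds an input [4]. When the tester holds all inputs, the strong converse has recently been proved [5] and the computation of the exponent has been studied [6].

The adversarial exponent involves a regularization that cannot be dropped in general [7, 8]. This leaves two basic questions open.

The first concerns finite sample size. For two fixed states, the optimal type-II error satisfies $-\log\beta=nD+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+o(\sqrt n)$, where $\Phi$ is the standard normal distribution function [9–11]. The bounds of [1, 12] have a remainder of order $n^{2/3}\log n$. They identify no variance, and they cannot detect an advantage of order $\sqrt n$ from adaptivity.

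The second concerns computation. The known programs work on many copies and have size $(d/\delta)^{O(d^2)}$ for dimension $d$ and accuracy $\delta$ [1, 13].

We address both questions by constructing a one-copy observable that plays the role of the log-likelihood ratio, even when regularization is needed. Under the rank assumption above, it gives the second-order term exactly, apart from one degenerate case where we obtain bounds. It also decides exactly when adaptivity helps at second order. For arbitrary channels, it gives a semidefinite program of polynomial size.

*The adversarial setting.—* All systems are finite-dimensional and logarithms are natural. Let $\mathcal N$ be a channel and $\mathcal M$ a completely positive map, both from $A$ to $B$. Their sets of outputs on states are $\mathscr A$ and $\mathscr B$.

In each of $n$ rounds the adversary prepares an input, possibly entangled with its memory. The tester receives the output and the adversary receives the environment. Let $\mathscr A_n$ and $\mathscr B_n$ be the resulting sets of operators on $B^n$. The optimal type-II error is
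$$
\beta_{n,\varepsilon}=\inf_{0\le T\le I}\Big\{\sup_{\sigma_n\in\mathscr B_n}\operatorname{Tr}\sigma_nT\ :\ \inf_{\rho_n\in\mathscr A_n}\operatorname{Tr}\rho_nT\ge1-\varepsilon\Big\}.
$$
A non-adaptive adversary fixes one possibly entangled input on $A^n$. We write $\beta'_{n,\varepsilon}$ for the error against it. By [1], both errors have the exponent
$$
D_*=\lim_{n\to\infty}\frac1n\inf_{\omega,\omega'}D\big(\mathcal N^{\otimes n}(\omega)\,\|\,\mathcal M^{\otimes n}(\omega')\big).
$$

*Second-order adversarial Stein's lemma.—* Suppose that $\mathcal M(I)>0$. Let $\mathscr B_n^{\min}$ be the convex hull of the products of $n$ elements of $\mathscr B$, and put
$$
f(\rho)=\lim_{n\to\infty}\frac1n\min_{\sigma_n\in\mathscr B_n^{\min}}D(\rho^{\otimes n}\|\sigma_n).
$$
Lemma 2 below shows that $D_*=\min_{\mathscr A}f$ and that $f$ is differentiable at positive definite states. Let $\mathscr A_*\subseteq\mathscr A$ be the set of minimizers. When these are positive definite, they share one gradient $L$, normalized by $\operatorname{Tr}\rho L=D_*$ on $\mathscr A_*$. Define
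$$
V_-=\min_{\rho\in\mathscr A_*}\operatorname{Tr}\rho(L-D_*)^2,\qquad V_+=\max_{\rho\in\mathscr A_*}\operatorname{Tr}\rho(L-D_*)^2 .
$$
For $s_\pm=\sqrt{V_\pm}>0$, the two-piece normal distribution function is
$$
F(r)=\begin{cases}\dfrac{2s_+}{s_++s_-}\,\Phi(r/s_+),&r\le0,\\[2mm]1-\dfrac{2s_-}{s_++s_-}\,\Phi(-r/s_-),&r\ge0.\end{cases}
$$

**Theorem 1** (Second-order adversarial Stein's lemma). *Suppose that every output of $\mathcal N$ is positive definite and that $\mathcal M(I)>0$. Fix $\varepsilon\in(0,1)$ and write*
$$
-\log\beta_{n,\varepsilon}=nD_*+r_n\sqrt n,\qquad-\log\beta'_{n,\varepsilon}=nD_*+r_n'\sqrt n .
$$

1. *The sequence $r_n'$ converges to $r'=\min\{s_-\Phi^{-1}(\varepsilon),\,s_+\Phi^{-1}(\varepsilon)\}$.*
2. *If $V_-=V_+$, then $r_n\to r'$ as well.*
3. *If $V_-<V_+$, then $V_->0$ and*
$$F^{-1}(\varepsilon)\le\liminf r_n\le\limsup r_n<r'.$$
4. *In case 3, $r_n\to F^{-1}(\varepsilon)$ provided that every $\rho$ in the relative interior of $\mathscr A_*$ satisfies*
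$$
\operatorname{dist}\big(e^{isL}\rho e^{-isL},\mathscr A\big)=o(s)\quad\text{as }s\to0.\tag{T}
$$

Part 2 applies whenever the optimal output is unique. A normal approximation also holds when $\mathcal N$ prepares a fixed target state of any rank, such as a Bell state, and $\mathcal M(I)>0$ (Proposition 11).

When $V_-<V_+$, the adversary wants the accumulated log-likelihood to finish below the tester's threshold. It therefore uses the large variance while above the threshold and the small one while below. This rule and the law $F$ are known from stochastic control and sublinear expectation [14], and from channel coding with feedback [15].

The quantum difficulty is that the log-likelihood is stored in the tester's systems, and the environment need not hold a copy of it. Condition (T) lets the adversary read it nonetheless. It holds if $\rho$ commutes with $\mathscr B$, and also if $\rho$ is a smooth boundary point of $\mathscr A$. It cannot be omitted: Proposition 10 gives a family of channels for which the two-piece law holds exactly when two given states commute.

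*The log-likelihood observable and proof outline for Theorem 1.—* Let $h(W)=\max_{\sigma\in\mathscr B}\operatorname{Tr}\sigma W$ and $d=\dim B$. A Hermitian operator $L$ is **admissible**, with constant $c\ge2$, if $\|L\|\le c$ and there is a bounded analytic function $G$ on the strip $0<\operatorname{Re}z<1$, with values in matrices with $d$ columns, such that
$$
G(it)^\dagger G(it)\le I,\qquad h\big(G(1+it)^\dagger G(1+it)\big)\le1\qquad\text{for almost all }t,\tag{1}
$$
$$
G(\theta)^\dagger G(\theta)\ge e^{\theta L-c^3\theta^3}\qquad\text{for }0<\theta\le1/c.\tag{2}
$$
For example, if $\mathscr B=\{\sigma\}$ and $\rho>0$, then $G(z)=\rho^{z/2}\sigma^{-z/2}$ shows that $\log\rho-\log\sigma$ is admissible.

Write $\mathbf L=\sum_jL_j$, where $L_j$ acts on round $j$. We also regard $\mathbf L$ as the random variable obtained by measuring it in $\rho_n$. Let $K$ be the Nussbaum–Szkoła log-likelihood ratio of a pair $(\rho_n,\sigma_n)$ [16], whose quantiles determine the performance of the best test for that pair.

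**Lemma 2** (Log-likelihood observable). *Suppose that $\mathcal M(I)>0$, and rescale $\mathcal M$ so that $h(I)\le1$.*

(a) *For admissible $L$, every state $\rho_n$ and every positive definite $\sigma_n\in\mathscr B_n$, the Wasserstein distance between the laws of $K$ and $\mathbf L$ satisfies*
$$
d_{\rm W}(K,\mathbf L)\le D(\rho_n\|\sigma_n)-\operatorname{Tr}\rho_n\mathbf L+O(c\,n^{1/3}\log n).
$$

(b) *We have $f(\rho)=\sup\{\operatorname{Tr}\rho L:L\text{ admissible}\}$ and $D_*=\min_{\mathscr A}f$.*

(c) *For $\rho>0$ the supremum is attained at a unique $L$, and $f(\tau)=\operatorname{Tr}\tau L+o(\|\tau-\rho\|)$ for states $\tau\to\rho$.*

The error in (2) is cubic because a function that is unitary on the imaginary axis can be reflected across it. This is why the error in (a) is far below $\sqrt n$.

For the lower bounds in Theorem 1, we compare $K$ with $\mathbf L$. The centred outcomes of $L$ are the increments of a submartingale under every adaptive strategy, so classical estimates apply. For the upper bounds, we construct strategies for which the right side of (a) is $o(\sqrt n)$. The tester can then do no better than the distribution of $\mathbf L$ allows.

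Several ingredients have predecessors. Complex interpolation was applied to quantum divergences in [17]. Its combination with matrix outer functions comes from Banach space theory [18], and Finski [19] proved a related asymptotic equality of tensor norms. The additivity criterion of [8] is condition (1) for $G(z)=\rho^{z/2}\sigma^{-z/2}$, with $\sigma$ a one-copy optimizer. More general functions $G$ are needed when that criterion fails.

*Computation in polynomial time.—* If $G$ is a finite sum of exponentials, condition (1) is a family of linear matrix inequalities in the Gram matrix of its coefficients. We show that polynomially many terms suffice.

**Theorem 3** (Polynomial-time computation). *Let a channel $\mathcal N$ and a completely positive map $\mathcal M$ be given by Choi matrices with rational real and imaginary parts. One can decide whether $D_*$ is finite, and if so approximate it within $\delta$, in time polynomial in the input length and $1/\delta$. The same time bound holds for the regularized Rains bound of a rational bipartite state.*

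The regularized Rains bound [20] is an upper bound on distillable entanglement. The methods of [13, 21] approximate it by symmetry reduction on many copies. Our program contains no tensor powers.

*Discussion.—* Under our rank assumption, regularization does not prevent a normal approximation with a one-copy variance. The equivalence of adaptive and non-adaptive adversaries extends to second order precisely when $V_-=V_+$. For identical rounds satisfying this assumption, Theorem 1 also replaces the $n^{2/3}\log n$ term in the relative entropy accumulation theorem of [1] by an explicit multiple of $\sqrt n$.

We have not determined the adaptive coefficient when $V_-<V_+$ and (T) fails. Proposition 10 shows that neither the normal nor the two-piece normal law gives it in general. Null channels with singular outputs, other than fixed targets, also remain open at second order.

### References

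1. K. Fang, H. Fawzi, O. Fawzi, *Adversarial quantum channel discrimination*, arXiv:2506.03060.
2. F. Brandão, A. Harrow, J. Lee, Y. Peres, arXiv:1308.6702.
3. K. Fang, M. Hayashi, arXiv:2508.12901.
4. K. Fang, M. Cao, H.-C. Cheng, L. Gao, M. Hayashi, arXiv:2609.09839.
5. M. Gao, Z. Ji, C. Liu, arXiv:2609.27196; J. Wang, Y. Yang, arXiv:2609.28635; L. Schmitt, D. Sutter, arXiv:2609.29885; C. Zhu, X. Wang, arXiv:2609.30268.
6. Y. Xu, K. Fang, arXiv:2611.02425.
7. M. Berta, F. Brandão, C. Hirche, Commun. Math. Phys. **385**, 55 (2021).
8. S. Beigi, R. Rubboli, M. Tomamichel, arXiv:2507.05696.
9. V. Strassen, Trans. Third Prague Conf. Information Theory, 689 (1962).
10. M. Tomamichel, M. Hayashi, IEEE Trans. Inf. Theory **59**, 7693 (2013).
11. K. Li, Ann. Statist. **42**, 171 (2014).
12. K. Fang, H. Fawzi, O. Fawzi, arXiv:2411.04035.
13. K. Fang, H. Fawzi, O. Fawzi, arXiv:2502.15659.
14. J. McNamara, Math. Oper. Res. **8**, 373 (1983); S. Peng, *Nonlinear Expectations and Stochastic Calculus under Uncertainty* (Springer, 2019).
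15. A. Wagner, N. Shende, Y. Altuğ, IEEE Trans. Inf. Theory **66**, 6659 (2020).
16. M. Nussbaum, A. Szkoła, Ann. Statist. **37**, 1040 (2009).
17. S. Beigi, J. Math. Phys. **54**, 122202 (2013); D. Sutter, M. Berta, M. Tomamichel, Commun. Math. Phys. **352**, 37 (2017).
18. O. Kouba, J. Funct. Anal. **96**, 38 (1991); G. Pisier, *Complex interpolation between Hilbert, Banach and operator spaces*, Mem. Amer. Math. Soc. **208** (2010).
19. S. Finski, *Submultiplicative norms and filtrations on section rings*, arXiv:2210.03039.
20. E. Rains, IEEE Trans. Inf. Theory **47**, 2921 (2001).
21. B. Bergh, M. Parentin, arXiv:2604.27040.
22. N. Wiener, P. Masani, Acta Math. **98**, 111 (1957).
23. L. Goldstein, Ann. Probab. **38**, 1672 (2010).
24. M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988).

---

# Supplemental Materials

Section I collects notation and quoted results. Sections II and III prove Lemma 2 and Theorem 1. Section IV treats the noncommuting example and fixed targets. Section V proves Theorem 3.

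## I. Preliminaries

### A. Notation

We treat matrices as vectors with $\langle X,Y\rangle=\operatorname{Tr}X^\dagger Y$. The operator norm is $\|\cdot\|$ and the Schatten norms are $\|\cdot\|_p$.

We allow $\mathscr B$ to be any compact convex set of positive semidefinite operators such that $h(I)\le1$ and some $\sigma_0\in\mathscr B$ satisfies $\sigma_0\ge e^{-\kappa_0}I$, where $\kappa_0\ge1$. Then $0\le f\le\kappa_0$. Rescaling $\mathcal M$ to obtain $h(I)\le1$ leaves $r_n$, $r_n'$ and $V_\pm$ unchanged. Define
$$
\mathscr B_n^{\max}=\Big\{\sigma_n\ge0:\ \operatorname{Tr}\sigma_n(W_1\otimes\dots\otimes W_n)\le\prod_jh(W_j)\text{ for all }W_j\ge0\Big\}.
$$

Every element of $\mathscr B_n$ has the form $(\mathrm{id}\otimes\mathcal M)(\omega_{B^{n-1}A})$ with $\omega_{B^{n-1}}\in\mathscr B_{n-1}$. Since $\mathcal M^\dagger(W)\le h(W)I$, induction gives
$$
\mathscr B_n^{\min}\subseteq\mathscr B_n\subseteq\mathscr B_n^{\max}.
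$$
The non-adaptive set lies between the same two sets. Likewise, in any $\rho_n\in\mathscr A_n$, the state of round $j$ conditioned on measurements of earlier rounds belongs to $\mathscr A$.

Replacing $\sigma_n$ by $(\sigma_n+\sigma_0^{\otimes n})/2$ increases the divergences below by at most $\log2$, so we always take $\sigma_n>0$.

Let $\rho_n=\sum_xp_x|x\rangle\langle x|$ and $\sigma_n=\sum_yq_y|y\rangle\langle y|$ be spectral decompositions, omitting zero eigenvalues. The variable $K$ equals $K_{xy}=\log(p_x/q_y)$ with probability $p_x|\langle y|x\rangle|^2$. Thus $\mathbb EK=D(\rho_n\|\sigma_n)$ and $\mathbb Ee^{-K}\le1$. Finally, put
$$
D_{\rm H,\varepsilon}(\rho\|\sigma)=-\log\min\{\operatorname{Tr}\sigma T:0\le T\le I,\ \operatorname{Tr}\rho T\ge1-\varepsilon\}.
$$

### B. Quoted results

**(Q1)** [1] The quantity $-\log\beta_{n,\varepsilon}$ is the infimum of $D_{\rm H,\varepsilon}(\rho_n\|\sigma_n)$ over $\mathscr A_n\times\mathscr B_n$. The same holds for $\beta'_{n,\varepsilon}$ and the non-adaptive sets.

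**(Q2)** [13, Lemma 16] For every state $\rho$,
$$
nf(\rho)\le\min_{\sigma_n\in\mathscr B_n^{\min}}D(\rho^{\otimes n}\|\sigma_n)\le nf(\rho)+2(d^2+d)\log(n+d).
$$
The lemma applies because the sets $\mathscr B_n^{\min}$ are compact, convex, permutation invariant and closed under tensor products, and have multiplicative support functions.

**(Q3)** [11] For every $\lambda$ there is a test $T$ with $\operatorname{Tr}\rho_n(I-T)\le\Pr[K\le\lambda]$ and $\operatorname{Tr}\sigma_nT\le e^{-\lambda}$.

**(Q4)** [22] If a measurable positive definite matrix function on the circle is bounded and has bounded inverse, it equals $G^\dagger G$ almost everywhere for some $G$ with $G^{\pm1}$ bounded and analytic in the disc. We transfer this conformally to the strip.

**(Q5)** (Stein–Hirschman; see [17].) Let $Z$ be a bounded analytic matrix function on the strip, and let $\mu_\theta$ be harmonic measure at $\theta\in(0,1)$. Then
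$$
\log\|Z(\theta)\|_{2/(1-\theta)}\le\int_{\operatorname{Re}z=0}\log\|Z\|_2\,d\mu_\theta+\int_{\operatorname{Re}z=1}\log\|Z\|\,d\mu_\theta .
$$

## II. The log-likelihood observable

### A. Comparison with the log-likelihood ratio

Put $\psi=\rho_n^{1/2}$ and
$$
\phi_\lambda=\sum_{x,y}\frac{\sqrt{p_x}}{1+e^{K_{xy}-\lambda}}\,|y\rangle\langle y|x\rangle\langle x| .
$$

**Lemma 4** (Smoothing). *Let $\sigma_n\in\mathscr B_n^{\max}$.*

(a) *We have $\|\phi_\lambda\|_2\le1$ and $\phi_\lambda\phi_\lambda^\dagger\le e^\lambda\sigma_n$.*

(b) *If $\langle\psi,\phi_\lambda\rangle\le\sqrt p\,\|\phi_\lambda\|_2+\delta$, then $\Pr[K\le\lambda-2\log n]\le p+2\delta+n^{-2}$.*

(c) *Let $\mathbf L$ be a sum of admissible observables with constant $c$, one per round and possibly different. Then*
$$
\big\|\mathbb 1[\mathbf L>\lambda+x]\,\phi_\lambda\big\|_2^2\le\exp\big(1-x/(cn^{1/3})\big).
$$

*Proof.* (a) The first claim is immediate. The coefficients of $\sigma_n^{-1/2}\phi_\lambda$ are $e^{\lambda/2}/[2\cosh((K_{xy}-\lambda)/2)]$. Since $1/\cosh(x/2)=\int e^{itx}\,dt/\cosh\pi t$,
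$$
\sigma_n^{-1/2}\phi_\lambda=\frac{e^{\lambda/2}}2\int\frac{e^{-it\lambda}\,\sigma_n^{-it}\rho_n^{it}}{\cosh\pi t}\,dt .
$$
This has norm at most $e^{\lambda/2}$.

(b) The number $a=\langle\psi,\phi_\lambda\rangle=\mathbb E(1+e^{K-\lambda})^{-1}$ is at least $\|\phi_\lambda\|_2^2$. Hence $a\le\sqrt{pa}+\delta$, which gives $a\le p+2\delta$. Also $a\ge\Pr[K\le\lambda-2\log n]-n^{-2}$.

(c) Let $\mathbf G$ be the tensor product of the functions $G$. By (1) and (a), $\|\mathbf G\phi_\lambda\|_2^2$ is at most $1$ on the left boundary and at most $e^\lambda$ on the right. The three-lines theorem and (2) give
$$
\langle\phi_\lambda,e^{\theta\mathbf L}\phi_\lambda\rangle\le e^{\theta\lambda+nc^3\theta^3}.
$$
Take $\theta=1/(cn^{1/3})$ and apply Markov's inequality. ∎

*Proof of Lemma 2(a).* We prove it for all $\sigma_n\in\mathscr B_n^{\max}$. Put $x=cn^{1/3}(1+4\log n)$ and $s=x+2\log n$. By Lemma 4(c), the hypothesis of Lemma 4(b) holds with $p=\Pr[\mathbf L\le\lambda+x]$ and $\delta=n^{-2}$. Therefore, for every real $y$,
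$$
g(y):=\Pr[\mathbf L\le y]-\Pr[K+s\le y]\ge-3n^{-2}.\tag{3}
$$
Moreover, $g(y)\ge0$ for $y\ge cn$, and $g(y)\ge-e^y$ because $\mathbb Ee^{-K}\le1$. The negative part of $g$ thus has integral at most $1+3c/n$. The claim follows from $\int g=\mathbb EK+s-\mathbb E\mathbf L$ and $d_{\rm W}(K,\mathbf L)\le s+\int|g|$. ∎

Since $d_{\rm W}\ge0$, we obtain
$$
\Delta(\rho_n,\sigma_n):=D(\rho_n\|\sigma_n)-\operatorname{Tr}\rho_n\mathbf L\ge-O(cn^{1/3}\log n).\tag{4}
$$
In particular, $\operatorname{Tr}\rho L\le f(\rho)$ for every admissible $L$.

### B. Construction from outer functions

A *weight* is a measurable function $W(t)\ge0$ with $h(W(t))\le1$. Every weight satisfies $W\le e^{\kappa_0}I$. If $W$ is bounded below by a positive constant, (Q4) gives a *factor* $G$, with $G^{\pm1}$ bounded and analytic, such that $G(it)$ is unitary and $G(1+it)^\dagger G(1+it)=W(t)$. Write $\Gamma_W(\theta)=G(\theta)^\dagger G(\theta)$.

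**Lemma 5** (Reflection). *Suppose $W\ge e^{-\kappa}I$ with $\kappa\ge\kappa_0$. Then $G$ extends analytically to $|\operatorname{Re}z|<1$, with $\|G(z)^{\pm1}\|\le e^{\kappa|\operatorname{Re}z|/2}$. The operator $L_W=\Gamma_W'(0)$ satisfies $-\kappa\le L_W\le\kappa_0$ and*
$$
\Gamma_W(\theta)=e^{\theta L_W}+O(\kappa^3\theta^3)\qquad\text{for }0\le\theta\le1/(16\kappa).
$$
*In particular, $L_W$ is admissible with constant $O(\kappa)$.*

*Proof.* The three-lines theorem gives the norm bounds for $\operatorname{Re}z>0$. It also gives $\|G(z)\|\le e^{\kappa_0\operatorname{Re}z/2}$ there.

For $\operatorname{Re}z<0$, set $G(z)=(G(-\bar z)^\dagger)^{-1}$. The two bounded functions have the same boundary values on the imaginary axis, so they join analytically by Morera's theorem.

The function $\Gamma(z)=G(\bar z)^\dagger G(z)$ is analytic, equals $I$ at $0$, and has norm at most $e$ for $|z|<1/\kappa$. By the Schwarz lemma, $\|\Gamma(z)-I\|\le1/2$ for $|z|\le1/(8\kappa)$. The reflection formula gives $\Gamma(-\theta)=\Gamma(\theta)^{-1}$ for real $\theta$. Hence $\log\Gamma$ is analytic, odd and bounded by $1$ on that disc. Cauchy's estimates give the expansion, and the norm bounds give the bounds on $L_W$. ∎

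**Lemma 6** (Duality). *For every state $\rho$ and all $\theta,\eta\in(0,1)$, there is a weight $W\ge\eta I$ with*
$$
\operatorname{Tr}\rho\,\Gamma_W(\theta)\ge(1-\eta)e^{\theta f(\rho)}.
$$

*Proof.* Regard a weight as a function on the right boundary and extend it by $I$ on the left. For bounded analytic $Y$ with $Y(\theta)=\rho^{1/2}$, put
$$
\mathcal J(W,Y)=\int\operatorname{Tr}Y^\dagger WY\,d\mu_\theta .
$$
The weights form a weak-\* compact convex set. The functional $\mathcal J$ is affine and continuous in $W$, and convex in $Y$. The minimax theorem gives
$$
\max_W\inf_Y\mathcal J=\inf_Y\max_W\mathcal J=\inf_Y\int m_Y\,d\mu_\theta .
$$
Here $m_Y=\|Y\|_2^2$ on the left boundary. On the right, convex separation gives
$$
m_Y=\max_{W\ge0,\ h(W)\le1}\operatorname{Tr}WYY^\dagger=\min\{s:YY^\dagger\le s\sigma\text{ for some }\sigma\in\mathscr B\}.
$$

To bound this integral, choose a net of $O(n^{d^2})$ points of $\mathscr B$ such that every $\sigma\in\mathscr B$ satisfies $\sigma\le\sigma'+\sigma_0/n$ for some net point $\sigma'$. Let $\Sigma_n\in\mathscr B_n^{\min}$ be the average of the operators $[(\sigma'+\sigma_0/n)/(1+1/n)]^{\otimes n}$. Then $\sigma^{\otimes n}\le O(n^{d^2})\Sigma_n$ for all $\sigma\in\mathscr B$.

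Apply (Q5) to $Z(z)=\Sigma_n^{-z/2}Y(z)^{\otimes n}$. Twice its left side is $\theta$ times the sandwiched Rényi divergence of $\rho^{\otimes n}$ and $\Sigma_n$ of order $1/(1-\theta)$. That divergence is at least the relative entropy, so
$$
\theta nf(\rho)\le n\int\log m_Y\,d\mu_\theta+O(\log n).
$$
Letting $n\to\infty$ and using Jensen's inequality gives $\int m_Y\,d\mu_\theta\ge e^{\theta f(\rho)}$.

Let $W_0$ be a maximizing weight and put $W=(1-\eta)W_0+\eta I$. Then $\mathcal J(W,Y)\ge(1-\eta)e^{\theta f(\rho)}$ for all $Y$. If $G$ is the factor of $W$, the choice $Y(z)=G(z)^{-1}G(\theta)\rho^{1/2}$ gives $\mathcal J(W,Y)=\operatorname{Tr}\rho\,\Gamma_W(\theta)$. ∎

*Proof of Lemma 2(b).* Take $\eta=\theta^2$ and $\kappa=\kappa_0+2\log(1/\theta)$. For small $\theta$, Lemmas 5 and 6 give an admissible $L_W$ with constant $O(\kappa)$ and
$$
\operatorname{Tr}\rho L_W\ge f(\rho)-O(\kappa^2\theta).\tag{5}
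$$
Together with (4), this proves the formula for $f$. It also shows that $f$ is unchanged if $\mathscr B_n^{\min}$ is replaced by any set between $\mathscr B_n^{\min}$ and $\mathscr B_n^{\max}$.

The admissible observables form a convex set. To see this, stack $\sqrt p\,G$ on top of $\sqrt{1-p}\,G'$, which preserves (1). Condition (2) holds for $pL+(1-p)L'$ with a larger constant, by Taylor expansion and operator convexity of the square.

The minimax theorem now gives $\min_{\mathscr A}f=\sup_L\min_{\rho\in\mathscr A}\operatorname{Tr}\rho L$. By (4), this is at most $D_*$. Product inputs give the reverse inequality. ∎

### C. Existence and uniqueness of the gradient

*Proof of Lemma 2(c).* Fix $\rho>0$.

**Uniqueness.** Choose $\sigma_n$ as in (Q2). For any admissible maximizer $L$ we have $\Delta(\rho^{\otimes n},\sigma_n)=O(\log n)$. By Lemma 2(a), $(K-nf(\rho))/\sqrt n$ tends in law to a centred normal variable with variance $\operatorname{Tr}\rho(L-f(\rho))^2$.

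This variance is therefore the same for two maximizers $L,L'$ and for their midpoint. The parallelogram identity gives $\operatorname{Tr}\rho(L-L')^2=0$, so $L=L'$.

**Existence.** Take any sequence of weights, each bounded below, with $\operatorname{Tr}\rho L_W\to f(\rho)$. The operators $L_W$ are bounded because $L_W\le\kappa_0$ and $\rho>0$.

The function
$$
v(z)=\tfrac12d\kappa_0\operatorname{Re}z-\log|\det G(z)|
$$
is harmonic in the unit disc, nonnegative on its right half, and odd under $z\mapsto-\bar z$. Expand it as $\sum_{k\ge1}a_k|z|^k\sin k\vartheta$, where $\operatorname{Re}z=|z|\sin\vartheta$. The inequality $|\sin k\vartheta|\le k\sin\vartheta$ on $[0,\pi]$ gives $|a_k|\le ka_1$. The coefficient $a_1=\frac12\operatorname{Tr}(\kappa_0I-L_W)$ is bounded along the sequence.

It follows that $|\det G|$ is uniformly bounded below on the right half of $|z|\le1/2$. Hence $G^{-1}$ is uniformly bounded there. By reflection, $G$ is uniformly bounded on that whole disc.

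A subsequence therefore converges locally uniformly on the strip and near $0$. Its boundary values converge weak-\*, so the convex constraints (1) pass to the limit. The identity $\Gamma(-\theta)=\Gamma(\theta)^{-1}$ also passes to the limit and gives (2). Thus the limit of $L_W$ is an admissible maximizer $L$. By uniqueness, the whole sequence converges to $L$.

**Differentiability.** For $\tau\to\rho$, choose $W$ with $\operatorname{Tr}\tau L_W\ge f(\tau)-\|\tau-\rho\|^2$. These $L_W$ are bounded. Since $f(\tau)\ge\operatorname{Tr}\tau L$, they satisfy $\operatorname{Tr}\rho L_W\to f(\rho)$. Hence $L_W\to L$, and
$$
0\le f(\tau)-\operatorname{Tr}\tau L\le\operatorname{Tr}(\tau-\rho)(L_W-L)+\|\tau-\rho\|^2=o(\|\tau-\rho\|).\qquad∎
$$

## III. Proof of the second-order adversarial Stein's lemma

Assume the hypotheses of Theorem 1, and let $L$ be the gradient of $f$ at one point of $\mathscr A_*$. First-order optimality gives
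$$
\operatorname{Tr}\tau L\ge D_*\qquad\text{for all }\tau\in\mathscr A.\tag{6}
$$
At any other minimizer, $D_*\le\operatorname{Tr}\tau L\le f(\tau)=D_*$. By uniqueness, $L$ is the gradient there too.

Let $\xi_j$ be the outcome of $L-D_*$ in round $j$, and put $S_j=n^{-1/2}(\xi_1+\dots+\xi_j)$. We divide the rounds into a fixed number $k$ of consecutive blocks, whose lengths differ by at most one.

### A. Reduction to the outcomes of $L$

For $r\in\mathbb R$ and $\eta>0$, let $\mathcal E$ be the event that $S_n\le r$ and that the average of $\xi_j^2$ in every block lies in $[V_--\eta,V_++\eta]$.

**Lemma 7.** *Uniformly over $\rho_n\in\mathscr A_n$ and $\sigma_n\in\mathscr B_n^{\max}$,*
$$
\Pr[K\le nD_*+(r-\eta)\sqrt n]\le\Pr[\mathcal E]+o(1).
$$

*Proof.* It suffices to show that every sequence of pairs has a subsequence satisfying the bound. Let $\phi=\phi_\lambda$ with $\lambda=nD_*+(r-\eta/2)\sqrt n$.

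Block averages of one-copy observables commute up to $O(1/n)$ in norm. Modulo sequences that vanish in norm, they generate a separable commutative C\*-algebra. Each character sends the average of $X$ over block $b$ to $\operatorname{Tr}\tau_bX$, for some states $\tau_1,\dots,\tau_k$.

Along a subsequence, the functionals $\langle\psi,\cdot\,\psi\rangle$, $\langle\phi,\cdot\,\phi\rangle$ and $\langle\psi,\cdot\,\phi\rangle$ converge to measures on these tuples. By Cauchy–Schwarz, the third measure is supported in the intersection of the supports of the first two.

If $\operatorname{Tr}\tau X\le0$ on $\mathscr A$, the outcomes of $X$ are supermartingale increments. Azuma's inequality shows that the first measure is supported on $\mathscr A^k$.

Now apply Lemma 4(c) with an arbitrary admissible observable in each block. By Lemma 2(b), the second measure is supported where $\frac1k\sum_bf(\tau_b)\le D_*$. The third is therefore supported on $\mathscr A_*^k$.

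Let $0\le\chi\le I$ be a continuous function of the block averages of $(L-D_*)^2$. Choose it to equal $1$ when they all lie in $[V_-,V_+]$, and to vanish unless they all lie within $\eta$ of this interval. Then
$$
\langle\psi,\phi\rangle=\langle\chi\psi,\phi\rangle+o(1)\le\sqrt{\Pr[\mathcal E]}\,\|\phi\|_2+o(1),
$$
because Lemma 4(c) gives $\|\mathbb 1[S_n>r]\phi\|_2\to0$. Lemma 4(b) concludes the proof. ∎

By (Q1) and (Q3), a uniform bound $\limsup\Pr[\mathcal E]<\varepsilon$ shows that the corresponding second-order coefficient is asymptotically at least $r-\eta$. The next lemma supplies upper bounds.

**Lemma 8.** *If $\Delta(\rho_n,\sigma_n)=o(\sqrt n)$ and $\liminf\Pr[S_n\le r]>\varepsilon$, then*
$$
D_{\rm H,\varepsilon}(\rho_n\|\sigma_n)\le nD_*+(r+o(1))\sqrt n .
$$

*Proof.* Fix $\eta>0$ and put $\lambda=nD_*+(r+\eta)\sqrt n$. By Lemma 2(a), $\liminf\Pr[K\le\lambda-\log n]>\varepsilon$. Hence $\limsup\|\psi-\phi_\lambda\|_2^2<1-\varepsilon$. Lemma 4(a) gives, for every test,
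$$
\sqrt{\operatorname{Tr}\rho_nT}\le\|\psi-\phi_\lambda\|_2+\sqrt{e^\lambda\operatorname{Tr}\sigma_nT}.
$$
Thus $\operatorname{Tr}\rho_nT\ge1-\varepsilon$ forces $\operatorname{Tr}\sigma_nT=\Omega(e^{-\lambda})$. Let $\eta\to0$. ∎

Choose $\rho_\pm\in\mathscr A_*$ with variances $V_\pm$. Applying (Q2), Lemma 8 and the central limit theorem to $\rho_\pm^{\otimes n}$ gives
$$
\limsup r_n\le\limsup r_n'\le r'.\tag{7}
$$
If $V_-=0$, positive definiteness forces $L=D_*I$. Then $V_+=0$, the event $\mathcal E$ is empty for $r<0$, and the theorem follows. From now on assume $V_->0$.

### B. Non-adaptive adversaries

Let $\rho_n=\mathcal N^{\otimes n}(\omega_n)$, take $k=1$, and put $U_n=n^{-1}\sum_j\xi_j^2$. By (6), $H=\mathcal N^\dagger(L-D_*)$ is positive semidefinite. Let $P$ project onto its kernel, and put $Q=\mathcal N^\dagger((L-D_*)^2)$.

For $w>0$ and $v\ge0$ we have $\mathbb Ee^{-wS_n-vU_n}=\operatorname{Tr}\omega_nR^{\otimes n}$, where
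$$
R=I-\frac w{\sqrt n}H+\frac{w^2/2-v}nQ+O(n^{-3/2}).
$$
Fix $0<\gamma<w$. Any Hermitian $X$ with $PXP=0$ satisfies $\pm X/n\le\gamma H/\sqrt n+O(n^{-3/2})$, by a Schur complement. Consequently,
$$
e^{-O(n^{-3/2})}R_{w+\gamma}\le R\le e^{O(n^{-3/2})}R_{w-\gamma},\qquad R_x=\exp\Big(-\frac{xH}{\sqrt n}+\frac{w^2/2-v}nPQP\Big).
$$
Tensor powers preserve these inequalities.

The operators $H$ and $PQP$ commute. Let $a_n\ge0$ and $b_n$ be the outcomes of $n^{-1/2}\sum_jH_j$ and $n^{-1}\sum_j(PQP)_j$ in $\omega_n$. Pass to a subsequence on which $(a_n,b_n)\to(a,b)$ and $(S_n,U_n)\to(S,U)$ in law, allowing the value $+\infty$ for $a$ and $S$.

The displayed bounds at $2w$ give uniform integrability of $e^{-wS_n}$. Letting $n\to\infty$ and then $\gamma\to0$ yields
$$
\mathbb Ee^{-wS-vU}=\mathbb Ee^{-wa+w^2b/2-vb}.
$$
By uniqueness of Laplace transforms, the finite part of the law of $(S,U)$ is that of $(a+\sqrt b\,Z,b)$, with $Z$ an independent standard normal variable. Since $a\ge0$, for $\eta<V_-$ we get
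$$
\limsup\Pr[\mathcal E]\le\max_{V\in[V_--\eta,\,V_++\eta]}\Phi(r/\sqrt V).
$$
This is below $\varepsilon$ when $r<r'$ and $\eta$ is small. With (7), this proves part 1.

### C. The bound for adaptive adversaries

For $t_*>1$ and $x_*\in\mathbb R$, put
$$
u(t,x)=F(y),\qquad y=\frac{x_*-x}{\sqrt{t_*-t}},\qquad0\le t\le1.
$$
The derivatives $u_t$ and $u_{xx}$ are bounded and Lipschitz. Define $V^*(x)=V_+$ for $x>x_*$ and $V^*(x)=V_-$ otherwise. Direct differentiation gives
$$
u_t+\tfrac12Vu_{xx}=\frac{yF'(y)}{2(t_*-t)}\Big(1-\frac V{V^*(x)}\Big)\le0\qquad\text{for }V\in[V_-,V_+].\tag{8}
$$

Let $\zeta_j$ be martingale differences with bounded third moments, and put $X_j=n^{-1/2}\sum_{l\le j}\zeta_l$. For any stopping time $\nu\le n$, Taylor's formula gives
$$
\mathbb Eu(\nu/n,X_\nu)-u(0,0)=\frac1n\,\mathbb E\sum_{j\le\nu}\big(u_t+\tfrac12\zeta_j^2u_{xx}\big)\big(\tfrac{j-1}n,X_{j-1}\big)+O(n^{-1/2}).\tag{9}
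$$

For $\rho_n\in\mathscr A_n$, write $\xi_j=\zeta_j+d_j$, where $d_j$ is the conditional mean. By (6), $d_j\ge0$. On $\mathcal E$ we have $X_n\le r$ and $\sum_jd_j\le(r-X_n)\sqrt n$, and $X_n$ has bounded variance. Also $|\xi_j^2-\zeta_j^2|=O(d_j)$.

Call a block *good* if its average of $\zeta_j^2$ lies within $2\eta$ of $[V_-,V_+]$. The preceding bounds show that all blocks are good on $\mathcal E$, outside an event of probability $o(1)$.

Let $\nu$ be the end of the first bad block, or $n$ if there is none. In each block, replace the derivatives in (9) by their values at the start of the block. By Doob's inequality, this changes the right side by $O(k^{-1/2})$ in total. By (8), each good block then contributes at most $O(\eta/k)$. The one bad block contributes $O(1/k)$.

Since $u\ge0$ is decreasing in $x$, we conclude for $x_*>r$ that
$$
F\Big(\frac{x_*-r}{\sqrt{t_*-1}}\Big)\limsup\Pr[\mathcal E]\le F\Big(\frac{x_*}{\sqrt{t_*}}\Big)+O(\eta+k^{-1/2}).
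$$
The implied constant may depend on $t_*$. If $F(r)<\varepsilon$, first choose $x_*$ close to $r$, then $t_*$ close to $1$, and finally $\eta$ small and $k$ large. This makes $\limsup\Pr[\mathcal E]<\varepsilon$, and hence $\liminf r_n\ge F^{-1}(\varepsilon)$.

This proves the lower bound in part 3. With (7), it also proves part 2.

### D. Strategies that use the environment

By purifying its inputs and keeping the environments, the adversary holds a purification of each completed block.

**Lemma 9.** *Suppose that in each of $k$ blocks the adversary produces one of two states $\bar\rho_\pm$, choosing between them by measuring the purifications of earlier blocks. Suppose also that each $\bar\rho_\pm$ has $\Delta=o(\sqrt n)$ against some element of $\mathscr B^{\min}$ on that block. Then the final state has $\Delta(\rho_n,\sigma_n)=o(\sqrt n)$ for some $\sigma_n\in\mathscr B_n^{\min}$.*

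*Proof.* The part of $\rho_n$ belonging to any sequence of choices is dominated by the corresponding product of block states. Hence $\rho_n\le2^k\bar\rho$, where $\bar\rho$ is the product over blocks of $(\bar\rho_++\bar\rho_-)/2$.

By joint convexity and additivity, $\Delta(\bar\rho,\sigma_n)=o(\sqrt n)$ for some $\sigma_n\in\mathscr B_n^{\min}$. Write $\bar\rho=p\rho_n+(1-p)\rho'$ with $p=2^{-k}$. The entropy bound for mixtures gives
$$
\Delta(\bar\rho,\sigma_n)\ge p\,\Delta(\rho_n,\sigma_n)+(1-p)\Delta(\rho',\sigma_n)-\log2.
$$
Apply (4) to $\rho'$. ∎

**Strict advantage.** Suppose $V_-<V_+$, and let $\rho\in\{\rho_+,\rho_-\}$ attain the non-adaptive value $r'$. The adversary uses $\rho$ in the first half of the rounds. On each purification it measures the transpose of $L-D_*$. The outcome has covariance
$$
\operatorname{Tr}\rho^{1/2}(L-D_*)\rho^{1/2}(L-D_*)>0
$$
with $\xi_j$.

By the bivariate central limit theorem, the limit of $S_{n/2}$ is a sum $\hat S+Z'$ of independent centred normal variables. The first is nondegenerate and known to the adversary. The second has some variance $w\ge0$.

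If the adversary uses variance $V$ in the second half, the conditional probability of $S_n\le r'$ tends to
$$
\Phi\big((r'-\hat S)/\sqrt{w+V/2}\big).
$$
Keeping the same state throughout gives average value $\varepsilon$. Choosing $V_+$ when $\hat S>r'$ and $V_-$ otherwise gives a strictly larger value, because both cases have positive probability.

The resulting limit law is continuous, so its distribution function exceeds $\varepsilon$ at some $r<r'$. Lemmas 8 and 9 complete part 3.

**Attaining the two-piece law.** Let $\rho\in\mathscr A_*$ satisfy (T), and let $\rho^s$ be the point of $\mathscr A$ nearest to $e^{isL}\rho e^{-isL}$ in Hilbert–Schmidt norm. In a block of length $m$, the adversary produces
$$
\bar\rho=\mathbb E_s\,(\rho^{s/\sqrt m})^{\otimes m},
$$
where $s$ is centred normal with variance $1/(4\gamma^2)$ and $\gamma>0$ is fixed. It keeps $s$ coherently as part of its purification.

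We have $\|\rho^{s/\sqrt m}-\rho\|=O(|s|/\sqrt m)$. Convexity, (Q2), Lemma 2(c) and dominated convergence show that $\bar\rho$ has $\Delta=o(\sqrt m)$.

For fixed $s$, condition (T) and $\rho>0$ imply that $\rho^{s/\sqrt m}$ has relative entropy $o(1/m)$ from the exactly rotated state. Put $Z=m^{-1/2}\sum_j(L_j-D_*)$, summed over the block. By Pinsker's inequality, $\bar\rho$ is within $o(1)$ in trace norm of
$$
\mathbb E_s\,e^{isZ}\rho^{\otimes m}e^{-isZ}=\int g(Z-y)^{1/2}\,\rho^{\otimes m}\,g(Z-y)^{1/2}\,dy,
$$
where $g$ is the centred normal density with variance $\gamma^2$. Both sides damp the coherence between eigenvalues $z,z'$ of $Z$ by $e^{-(z-z')^2/(8\gamma^2)}$, which proves the identity.

The right side describes a measurement of $Z$ with normal noise of variance $\gamma^2$. By Uhlmann's theorem, the adversary can measure its purification of $\bar\rho$ to obtain $y$ with the same joint law, up to $o(1)$ in total variation. It may round $y$ to a fine finite grid.

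Fix $x_*$ with $F(x_*)>\varepsilon$. Choose two states in the relative interior of $\mathscr A_*$ whose variances are within $\eta$ of $V_\pm$. In each block, the adversary uses the larger variance if its estimate of the running sum exceeds $x_*$, and the smaller one otherwise.

As $n\to\infty$ and then $\gamma\to0$, the block sums converge to a $k$-step martingale with normal increments that follows this rule exactly. Equations (8) and (9), with $k$ steps, give
$$
\mathbb Eu(1,X_k)\ge F(x_*/\sqrt{t_*})-O(\eta+k^{-1/2}).
$$
For $r>x_*$ we have $u(1,x)\le\mathbb 1[x<r]+F((x_*-r)/\sqrt{t_*-1})$. Choose $t_*$ close to $1$, then $\eta$ small and $k$ large, and finally $\gamma$ small. This gives $\liminf\Pr[S_n\le r]>\varepsilon$. Lemmas 8 and 9 prove part 4. ∎

We also verify the two sufficient conditions for (T) given in the main text. If $\rho$ commutes with $\mathscr B$, conjugation by $\rho^{it}$ preserves $f$. Uniqueness of the gradient then gives $[L,\rho]=0$. If $\mathscr A$ has only one supporting hyperplane at $\rho$ among Hermitian operators of unit trace, its tangent cone is the half-space defined by $L$. This half-space contains $\pm i[L,\rho]$.

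## IV. A noncommuting example and fixed targets

### A. Failure of the two-piece law

Let $\rho_1\ne\sigma_1$ be positive definite states, and put
$$
\rho_2=\tfrac12\rho_1^{\otimes2}\oplus\tfrac12,\qquad\sigma_2=\tfrac12\sigma_1^{\otimes2}\oplus\tfrac12 .
$$
The channels $\mathcal N$ and $\mathcal M$ measure an input bit that selects $q\in\{1/3,2/3\}$. They output $q\rho_1\oplus(1-q)\rho_2$ and $q\sigma_1\oplus(1-q)\sigma_2$, respectively.

**Proposition 10.** *These channels have $V_-<V_+$. If $\rho_1$ and $\sigma_1$ commute, then $r_n\to F^{-1}(\varepsilon)$. If they do not, then for every $\varepsilon\in(0,1)$,*
$$
F^{-1}(\varepsilon)<\liminf r_n\le\limsup r_n<r'.
$$

*Proof.* Both pairs have relative entropy $D=D(\rho_1\|\sigma_1)$, and their information variances differ by $D^2$. The function $G(z)=\bigoplus_b\rho_b^{z/2}\sigma_b^{-z/2}$ shows that $L=\bigoplus_b(\log\rho_b-\log\sigma_b)$ is admissible. Hence $f=D$ on $\mathscr A$, its gradient there is $L$, and $V_-<V_+$. The commuting case follows from Theorem 1.

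In the noncommuting case, let $Y$ be a direct sum of suitable real multiples of $i[L,\rho_b]$, chosen so that
$$
\operatorname{Tr}\tau Y=0,\qquad\operatorname{Tr}\tau\,i[Y,L]=1\qquad\text{for all }\tau\in\mathscr A.
$$
Under any adaptive strategy, each of $Y$, $L-D$ and $i[Y,L]-I$ yields martingale differences when measured in all rounds.

Put $P_j=n^{-1/2}\sum_{l\le j}Y_l$ and $C_j=i[P_j,S_j]$. Then
$$
\|P_j\psi\|_2=O(1),\qquad\|(C_j-j/n)\psi\|_2=O(n^{-1/2}),\qquad\|[C_j,S_j]\|=O(n^{-1/2}).
$$
For real $g\in C_c^\infty$, Fourier expansion gives $i[P_j,g(S_j)]=g'(S_j)C_j+O(n^{-1/2})$ in norm. The variable $\xi_{j+1}$ commutes with these operators. Cauchy–Schwarz therefore gives, for $w=1$ and for $w=\xi_{j+1}^2$,
$$
\frac jn\,\big|\mathbb E[g'(S_j)w]\big|\le C\sqrt{\mathbb Eg(S_j)^2}+o(1),\tag{10}
$$
with $C$ independent of $g$.

Suppose that $\liminf r_n=r:=F^{-1}(\varepsilon)$. By (Q3) and (3), there is a subsequence of strategies for which $S_n$ has a limit $S$ with $\Pr[S\le r]\ge F(r)$.

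Along a further subsequence, let $\mu$ be the limit of the law of $(j/n,S_j)$ with $j$ uniformly random. Let $v\mu$ be the limit of the same law weighted by $\xi_{j+1}^2$. Here $V_-\le v\le V_+$. Equation (9) gives
$$
\mathbb Eu(1,S)-u(0,0)=\int\big(u_t+\tfrac12vu_{xx}\big)\,d\mu .
$$
Let $t_*\downarrow1$ and then $x_*\downarrow r$. The left side has nonnegative lower limit, while the integrand is nonpositive by (8). Fatou's lemma forces $v=V_+$ on $x>r$ and $v=V_-$ on $x<r$, $\mu$-almost everywhere.

Fix $t_0>0$. Let $\bar\mu$ and $\bar\nu$ be the $x$-marginals of $\mu$ and $v\mu$ over $t\ge t_0$. By (10), their distributional derivatives are finite measures that are absolutely continuous with respect to $\bar\mu$. It follows first that $\bar\mu$ has a density, and then that both measures have continuous densities. The ratio of these densities jumps at $r$, so both vanish there.

Apply the Taylor expansion behind (9), between times $t_0$ and $1$, to smooth approximations of $|x-r|$. The increase in $\mathbb E|S_j-r|$ tends to the density of $\bar\nu$ at $r$, which is zero. Hence $\mathbb E|S-r|\le|r|+O(\sqrt{t_0})$.

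Let $t_0\to0$. Since $\mathbb ES=0$, either $S\le r$ almost surely or $S\ge r$ almost surely. But (8) and (9), applied to the martingale and to its negative, give $\Pr[S\le r]\le F(r)<1$ and $\Pr[S\ge r]\le F(-r)<1$. This is a contradiction. ∎

### B. Fixed target states

**Proposition 11.** *Let $\mathcal N$ prepare a fixed state $\rho$ of any rank, and let $\mathcal M(I)>0$. Then $r_n$ and $r_n'$ both converge to $\sqrt V\,\Phi^{-1}(\varepsilon)$, where $V<\infty$ is a limit of variances of admissible observables in $\rho$.*

*Proof.* By (5), for large $n$ there is an admissible $L^{(n)}$ with constant $O(\log n)$ and $\operatorname{Tr}\rho L^{(n)}\ge f(\rho)-1/n$. Let $V_n$ be its variance in $\rho$. Choose $\sigma_n$ as in (Q2), and let $K$ belong to $(\rho^{\otimes n},\sigma_n)$.

A sum of independent identically distributed variables bounded by $c$ is within Wasserstein distance $O(c)$ of the normal law with the same mean and variance [23]. Apply this and Lemma 2(a) to $L^{(m)}$ on $n$ copies, for $n\le m\le2n$. With $Z$ standard normal, we obtain
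$$
d_{\rm W}\big(K,\ nf(\rho)+\sqrt{nV_m}\,Z\big)=O(n^{1/3}\log^2n).
$$
Thus $|\sqrt{V_m}-\sqrt{V_n}|=O(n^{-1/6}\log^2n)$. Summing over dyadic scales shows that $V_n$ has a finite limit $V$.

The proof of Lemma 8 now gives the upper bound. Equation (3) for $L^{(n)}$ holds for every alternative, and with (Q3) it gives the lower bound. ∎

## V. Computation of the Stein exponent

### A. The semidefinite program

Fix $0<\delta<1$ and an integer $\kappa\asymp\kappa_0+\log(1/\delta)$ with a sufficiently large implied constant. Put
$$
\theta=1/\lceil\kappa^2/\delta\rceil,\qquad\eta=\theta\delta\ge e^{-\kappa},\qquad\gamma=\delta/\kappa .
$$
Choose $q>1$ such that $q^\theta$ is rational and $\Theta=2\pi/\log q$ is a sufficiently large multiple of $\kappa/\sqrt\delta$, up to a factor of two. Let $\ell$ be a sufficiently large integer of order $\kappa^3\delta^{-3/2}$.

The variable is a positive semidefinite block matrix $\Lambda=(\Lambda_{jk})_{|j|,|k|\le\ell}$ with $d\times d$ blocks. Write
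$$
\Lambda(y,w)=\sum_{j,k}y^{j+k}w^{k-j}\Lambda_{jk}.
$$
Let $v$ be the maximum of $\min_{\rho\in\mathscr A}\operatorname{Tr}\rho\,\Lambda(q^\theta,1)$ subject to
$$
\Lambda(1,w)\le I,\qquad h(\Lambda(q,w))\le1,\tag{11}
$$
where $w$ ranges over a grid of rational points on the unit circle with angular mesh at most $\eta/(2\ell)$.

For channels, the second constraint is $\mathcal M^\dagger(\Lambda(q,w))\le I$. The objective is the least eigenvalue of $\mathcal N^\dagger(\Lambda(q^\theta,1))$. This is therefore a semidefinite program.

If $\Lambda_{jk}=G_j^\dagger G_k$ and $\tilde G(z)=\sum_jG_jq^{jz}$, then
$$
\Lambda(q^x,q^{it})=\tilde G(x+it)^\dagger\tilde G(x+it).
$$

**Lemma 12.** *We have $\big|\theta^{-1}\log v-\min_{\mathscr A}f\big|=O(\delta)$, with a universal constant.*

*Proof. Upper bound.* By Bernstein's inequality for trigonometric polynomials, (11) implies the same bounds on the whole circle with $1$ replaced by $1/(1-\eta)$. Hence
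$$
W(t)=(1-\eta)^2\Lambda(q,q^{it})+\eta I
$$
is a weight. Let $G$ be its factor. The function $(1-\eta)\tilde GG^{-1}$ is a contraction on both boundary lines, and therefore at $\theta$. Lemma 5 gives, for every state $\rho$,
$$
(1-\eta)^2\operatorname{Tr}\rho\,\Lambda(q^\theta,1)\le\operatorname{Tr}\rho\,\Gamma_W(\theta)\le1+\theta f(\rho)+O(\kappa^2\theta^2).
$$
Since $\eta=\theta\delta$ and $\kappa^2\theta\le\delta$, the upper bound follows.

*Lower bound.* Fix $\rho$, and let $G$ be the factor supplied by Lemma 6 at the point $(1-\gamma)\theta$. Define
$$
G^{(1)}(z)=e^{\gamma(z^2-z)}G((1-\gamma)z).
$$
The expression $h(G^\dagger G)^{1/2}$ is a norm of $G$, bounded by the operator norm. It is at most $1$ throughout the strip by the maximum principle. The scalar prefactor has modulus $e^{-\gamma t^2}$ on both boundary lines. Thus $G^{(1)}$ satisfies (1). Since $f\le\kappa_0$,
$$
\|G^{(1)}(\theta)\rho^{1/2}\|_2^2\ge e^{\theta(f(\rho)-O(\delta))}.
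$$

By Lemma 5, $G^{(1)}$ is analytic on $|\operatorname{Re}z|\le1+\gamma$, with norm at most $e^{\kappa-\gamma(\operatorname{Im}z)^2}$. Periodize it:
$$
G^{(2)}(z)=\sum_{l\in\mathbb Z}G^{(1)}(z+il\Theta).
$$
Since $\gamma\Theta^2$ is a large multiple of $\kappa$, the two functions differ by at most $\eta$ when $|\operatorname{Im}z|\le\Theta/2$.

The function $G^{(2)}$ is a Laurent series in $q^z$. Cauchy's estimates bound its $j$th coefficient by $O(e^\kappa q^{-(1+\gamma)|j|})$. Truncating at $|j|\le\ell$ therefore changes it on $|\operatorname{Re}z|\le1$ by at most
$$
O\big(e^\kappa(\Theta/\gamma)\,e^{-2\pi\gamma\ell/\Theta}\big)\le\eta .
$$
Divide the truncated function by $1+2\eta$. The Gram matrix of its coefficients is feasible and satisfies
$$
\operatorname{Tr}\rho\,\Lambda(q^\theta,1)\ge e^{\theta(f(\rho)-O(\delta))}.
$$
Such a matrix exists for every $\rho\in\mathscr A$. The minimax theorem gives the lower bound on $v$. ∎

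### B. Proof of Theorem 3

Let $\Pi$ project onto the support of $\mathcal M(I)$, and put $A_0=\ker\mathcal N^\dagger(I-\Pi)$. The divergence in the definition of $D_*$ can be finite only if the input of $\mathcal N^{\otimes n}$ is supported on $A_0^{\otimes n}$.

Thus $D_*=\infty$ if $A_0=\{0\}$. Otherwise, restrict the input of $\mathcal N$ to $A_0$ and both outputs to the range of $\Pi$. These subspaces have rational projectors that can be computed in polynomial time.

After a rational rescaling of $\mathcal M$, the assumptions of Section I hold with $\sigma_0=\mathcal M(I/\dim A)$. Its least nonzero eigenvalue is at least inverse exponential in a polynomial of the input length. Hence $\kappa_0$ is polynomially bounded.

The program has polynomially many variables and constraints, and coefficients of polynomial bit length. Averaging the first constraint over the circle gives $\operatorname{Tr}\Lambda\le2d$. Every positive semidefinite $\Lambda$ whose norm is below a suitable inverse exponential bound is feasible.

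The ellipsoid method therefore approximates $v$ within $\eta$ in polynomial time [24]. Since $v\ge1$, Lemmas 12 and 2(b) give $D_*$ within $O(\delta)$. Rescaling $\delta$ proves the first claim.

For the Rains bound, take $\mathscr A=\{\rho\}$ and
$$
\mathscr B=\{\sigma\ge0:\|\sigma^{\mathsf T}\|_1\le1\},
$$
where $\mathsf T$ is the partial transpose. The $n$-copy Rains set lies between $\mathscr B_n^{\min}$ and $\mathscr B_n^{\max}$ [8, Example 3]. By the proof of Lemma 2(b), the regularized Rains bound equals $f(\rho)$.

Here $h(I)=1$ and $\sigma_0=I/d$. The function $h$ is the value of a one-copy semidefinite program, which supplies the weak membership oracle needed for (11). The same algorithm applies. ∎
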